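# The Criticality Problem of Goldschmidt Division: A Second-Order Error Bound and a Seed-Length Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** To first order, the positive error of a truncating Goldschmidt divider with $k$ iterations is at most $2(k-1)$ units of the working precision $u$. Yuan, Dai and Lou argued that a design whose tolerance coincides with this bound needs an additional bit, because the neglected terms can be positive. We ask whether any operands actually cross the bound. For $k\ge2$, under mild assumptions on convergence and guard bits, we prove that the error is less than $2(k-1)+2(\mu_k\nu-\gamma)+8k\nu^2$ units. Here $\nu=u^{1/(2^k-1)}$, $\mu_k$ is an explicit constant, and $\gamma$ is the spacing of the possible values of the first denominator error. For $k=2$ the first-order bound is never reached, which corrects a prediction of those authors and saves one factor bit in their two-stage design. For $k\ge3$ our bound is attained up to $o(\nu)$ as the precision grows, provided that the divider has rectangular multipliers, a nondegenerate table of near-minimal accuracy, and a seed length in a stated range. For these dividers, crossing is decided by a sharp threshold on the seed length, and three extra bits of precision are necessary.

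## 1 Introduction

Hardware dividers compute a quotient either digit by digit or by refining an approximate reciprocal, called the seed. Goldschmidt's algorithm [1] is attractive among the refinement methods because its two multiplications per step can run together. Its drawback is that truncation errors in the numerator and denominator stay in the result. The multiplier width is therefore set by a worst-case error bound.

Such bounds have improved steadily. The AMD-K7 divider [2] used a conservative bound with a machine-checked proof [3]. Even, Seidel and Ferguson [4] gave a parametric analysis. Schulte, Tan and Lemonds [5] shortened the iterative factors to fit a rectangular multiplier, and Kong and Swartzlander [6] reduced the extra precision to three bits. Yuan, Dai and Lou [7] combined three extra bits with short factors by splitting the error into an accumulative and a convergent term. Small fixed-point units can also be evaluated exhaustively, as in the recent study [8].

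The first-order form of the accumulative term, called AAET in [7], has maximum $2(k-1)$ units in the last place. The *criticality problem* of [7, Sec. 6.1] arises when this value, plus any added bias, equals the rounding tolerance. Since the truncation errors are multiplied by factors slightly above one, [7] concludes that such a design fails, while noting that random tests are unlikely to show it.

That reasoning treats the $2k+1$ truncation errors as free variables. They are in fact functions of two operands, and a failure requires all of them to be extreme at once, with an accuracy comparable to the seed error. This paper asks whether such operands exist. In the model of Section 2, the answer has three parts.

1. An explicit second-order bound holds for every table and all factor widths (Theorem 4.1).
2. The first-order bound is never reached if there are two iterations, if the seed is short, or if the table is sufficiently oversized (Corollary 4.1). This covers both dividers of [7].
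3. For $k\ge3$, under hypotheses (H1)–(H3) on the widths and the table, the second-order bound is asymptotically exact (Theorem 4.2). Crossing then begins at a specific seed length. The construction also shows that three extra bits are necessary (Corollary 4.2).

To our knowledge, earlier parametric analyses of Goldschmidt division prove only upper bounds. Extremal inputs are known for some other algorithms, such as complex multiplication [9], and congruences are an established way to generate hard rounding cases [10]. Independence of quantization errors for a fixed nonresonant linear map goes back to Voevodin; see Vladimirov [11]. Those results do not apply here, because our multipliers are dyadic and depend on the divisor and on earlier errors. Lemma 3.2 adapts the parity-vector argument of Terras [12].

Section 2 fixes the model. Section 3 constructs operands with prescribed errors, and Section 4 proves the bounds. Section 5 applies them to the designs of [7]. Section 6 discusses the threshold and the limits of the results.

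## 2 Background

We use the divider of [7]. Both operands lie in $[1,2)\cap2^{-p}\mathbb Z$. The dividend is doubled if it is less than the divisor $B$, and $A$ denotes the result. Thus
$$Q=A/B\in[1,\,2-2^{-p}].$$
The working precision is $w=p+g$ fractional bits, and $u=2^{-w}$. A table supplies a seed $R=R(B)\in2^{-t}\mathbb Z$. Write $\lfloor v\rfloor_b=2^{-b}\lfloor2^bv\rfloor$. The factors are formed by one's complement and truncated to $b_i$ bits, where $0\le b_i\le w$.

**Algorithm 1 (Goldschmidt division with truncation).**

1. Set $N_0=\lfloor AR\rfloor_w$ and $D_0=\lfloor BR\rfloor_w$.
2. For $i=0,\dots,k-1$, set
$$F_i=\lfloor2-D_i-u\rfloor_{b_i},\qquad N_{i+1}=\lfloor N_iF_i\rfloor_w,\qquad D_{i+1}=\lfloor D_iF_i\rfloor_w.$$
3. Return $N_k$.

The final error in units of $u$ is $E=(N_k-Q)/u$. As in [6], [7], a constant bias $\beta u$ may be added to the result. A design *meets the tolerance* if $|E+\beta|<2^{g-1}$ for all operands. Its number of *extra bits* is $g-1$. It is *critical* if $2(k-1)+\beta=2^{g-1}$.

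Let $un_i$ and $ud_i$ be the amounts discarded in forming $N_i$ and $D_i$, so that $n_i,d_i\in[0,1)$. Put
$$\epsilon_i=1-D_i,\qquad \phi_i=F_i-1,\qquad f_i=\epsilon_i-\phi_i\in[u,2^{-b_i}].$$
We abbreviate $x=\epsilon_{k-1}$ and $y=x^{1/2^{k-1}}$. The number $y$ is the seed error that would produce $x$ in exact arithmetic.

**Standing assumptions.** We assume $k\ge2$, $t\ge g$ and $2^g\ge2k$. For every divisor, we assume $0<D_i<2$ for all $i$, and $y\le1/(16k)$.

The results involve the parameters
$$a=\frac{w}{2^k-1},\qquad \nu=2^{-a},\qquad \gamma=2^{g-t},$$
$$\mu_k=\max_{\lambda\ge0}\,(\lambda-\lambda^{2^k})=(1-2^{-k})\,2^{-k/(2^k-1)}.$$
Note that $\nu^{2^k}=u\nu$, and that $\mu_3\approx0.650$ and $\mu_4\approx0.779$. We write $\{v\}$ for the fractional part of $v$ and $\|v\|$ for its distance to the nearest integer.

## 3 Error Analysis

### 3.1 Exact Error Expression

Expanding $D_iF_i$ gives three forms of the same recurrence:
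$$\epsilon_{i+1}-ud_{i+1}=f_i+\epsilon_i\phi_i=\phi_i^2+f_iF_i=\epsilon_i^2+f_iD_i.\tag{1}$$
Hence $\epsilon_{i+1}>\epsilon_i^2$, and $|\epsilon_i|\le y^{2^i}$ for $i\le k-1$. For $i\ge1$ we also have $\epsilon_i\ge u$ and $\phi_i\ge0$.

Let $Z_i=(N_i-QD_i)/u$. Then $Z_0=Qd_0-n_0$ and $Z_{i+1}=F_iZ_i+Qd_{i+1}-n_{i+1}$. Since $D_{k-1}F_{k-1}=1-x^2-(1-x)f_{k-1}$, we obtain
$$E=\sum_{i=0}^{k-1}F_i\cdots F_{k-1}(Qd_i-n_i)-n_k-Q\,\frac{x^2+(1-x)f_{k-1}}{u}.\tag{2}$$
This is the decomposition of [7] with no terms dropped.

**Lemma 3.1.** *Let $S=\sum_{i=0}^{k-1}d_iF_i\cdots F_{k-2}$, where an empty product is $1$, and let $\sigma=y-\gamma+3ky^2$. Then $\sigma\le19y/16\le19/512$, and*
$$Z_{k-1}\le QS,\qquad S\le k-1+d_{k-1}+\sigma,\tag{3}$$
$$E\le Q\,(k-1+\sigma-x^2/u).\tag{4}$$

*Proof.* The bound on $\sigma$ follows from $y\le1/(16k)$, and the bound on $Z_{k-1}$ from $n_i\ge0$. The product $BR$ is a multiple of $2^{-p-t}=\gamma u$, so $d_0\le1-\gamma$. Also $F_0\le1+y$ and $\prod_{j\ge1}(1+y^{2^j})=1/(1-y^2)$. Therefore
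$$S-d_{k-1}\le\frac{(1-\gamma)(1+y)+k-2}{1-y^2}\le k-1+y-\gamma+ky^2.\tag{5}$$
This proves (3) and gives $S\le k+1$. By (2) and $f_{k-1}\ge u$,
$$E\le Q\,[\,S-1+(S+1)x-x^2/u\,].$$
Now use (5) and $(S+1)x\le(k+2)y^2\le2ky^2$. ∎

### 3.2 Prescribing the Errors

For the rest of Section 3, fix $k\ge3$ and $g$, and consider a family of dividers with $w\to\infty$.

Call a table entry $R=M/2^t$ *active* if $M$ is odd, the interval $[(1-\nu)/R,\,1/R]$ lies in $[1,2)$, and every divisor in that interval receives the seed $R$. In words, the entry uses its last bit and serves the divisors just below its exact reciprocal. We assume:

- **(H1)** $1.7\cdot2^ia\le b_i\le2^{i+1}a$ for $i\le k-2$, and $b_{k-1}=w$.
- **(H2)** $a/2\le t\le2a$ if $k\ge4$, and $a/2\le t\le1.02a$ if $k=3$.
- **(H3)** There is an active entry. If $k=3$, there are at least $2^{w/10}$ distinct active entries.

A table that is just accurate enough for $k$ iterations gives $e=w/2^k+O(1)$ correct bits. The width rule of [5], [7] then sets $b_i=2^{i+1}e+O(1)$, which satisfies (H1) for large $w$. Section 6.1 gives tables of this kind that satisfy (H2) and (H3).

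Put $\theta=1/w$ and $\delta=\theta\nu$.

**Proposition 3.1.** *Assume (H1)–(H3) and fix $\lambda\in(0,1)$. Choose targets*
$$d_0^*\in[0,1)\cap\gamma\mathbb Z,\qquad n_0^*\in[0,1)\cap2\gamma\mathbb Z,\qquad d_1^*,\dots,d_{k-1}^*,n_1^*,\dots,n_k^*\in[0,1].$$
*For large $w$ there are operands such that:*

1. *$d_0=d_0^*$ and $n_0=n_0^*$, and the other $2k-1$ errors are within $O(\delta)$ of their targets;*
2. *$Q=2-O(\delta)$;*
3. *$\epsilon_i\sim\phi_i\sim(\lambda\nu)^{2^i}$ for $0\le i\le k-1$.*

*The estimates are uniform in the targets.*

The accuracy $\delta$ is smaller than $F_0-1$, as the criticality problem requires. The proof occupies Sections 3.3–3.5 and uses two elementary lemmas.

**Lemma 3.2.** *Let $c_j=m_j/2^{s_j}$ for $1\le j\le l$, with each $m_j$ odd and positive. For an integer $X_0$ put $X_j=\lfloor c_jX_{j-1}\rfloor$. Prescribe each $\{c_jX_{j-1}\}$ in $[0,1)\cap2^{-s_j}\mathbb Z$. Then the solutions $X_0$ form one residue class modulo $2^{s_1+\dots+s_l}$. Adding this modulus to $X_0$ adds $m_1\cdots m_l$ to $X_l$.*

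*Proof.* Use induction on $l$, the case $l=0$ being trivial. On the solutions of the first $l-1$ conditions, $X_{l-1}$ runs through a progression with odd difference $m_1\cdots m_{l-1}$. The last condition fixes $X_{l-1}$ modulo $2^{s_l}$, so it selects every $2^{s_l}$-th term. Between consecutive selected terms, $c_lX_{l-1}$ increases by the integer $m_1\cdots m_l$. ∎

**Lemma 3.3.** *Let $J\ge1$ be an integer and $H>0$. Suppose $\|q\alpha\|\ge1/J$ for all integers $1\le q\le H$. Then, for every $\xi$, the points $\xi+j\alpha$ with $0\le j<J$ meet every closed arc of length $3/H$ in $\mathbb R/\mathbb Z$.*

*Proof.* Dirichlet's theorem gives a reduced fraction $c/q$ with $1\le q\le J$ and $|q\alpha-c|<1/J$. By hypothesis $q>H$. For $0\le j<q$, the point $j\alpha$ is within $1/q$ of $jc/q$, and the latter points cover all multiples of $1/q$ modulo one. So some $\xi+j\alpha$ is within $3/(2q)$ of the midpoint of the arc. ∎

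### 3.3 Iterative Factors

We choose the factors first and then find divisors that generate them. Throughout, $w$ is large. Put
$$h=2^{k-2},\qquad z=\max(t/a-1,\,0).$$
By (H2), either $h=2$ and $z\le0.02$, or $h\ge4$ and $z\le1$. A positive quantity has *order* $c$ if it equals $2^{ca+o(w)}$, uniformly in the entry and the targets. Thus $\delta$ has order $-1$ and $u$ has order $1-4h$.

**The early factors.** Define
$$\tau_0=\lceil\max(a,2a-t)+2\log_2w\rceil,\qquad \tau_i=\lceil2^ia+2\log_2w\rceil\quad(1\le i\le k-3).$$
By (H1) and (H2), $\tau_i\le b_i$. For $i=0,\dots,k-3$ in turn, choose an odd multiple $\phi_i$ of $2^{-\tau_i}$ in the interval $I_i$, where
$$I_0=[(1+\theta)\lambda\nu,\,(1+2\theta)\lambda\nu],\qquad I_{i+1}=[(1+\theta)\phi_i^2,\,(1+2\theta)\phi_i^2].$$
This is possible because $|I_i|\asymp\theta\nu^{2^i}$, while $2^{-\tau_i}\le\theta^2\nu^{2^i}$. We make these choices independently of the table entry.

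Take an active entry $R=M/2^t$ and set
$$T=t+\tau_0+\dots+\tau_{k-3},\qquad K=2^TRF_0\cdots F_{k-3}.$$
Then $K$ is an odd integer of order $h+z$, and $K\ge2^{T-1}\ge w^2\nu^{-h}/2$.

Apply Lemma 3.2 to the multipliers $R,F_0,\dots,F_{k-3}$. There is a class of integers $B/u$ modulo $2^T$ for which these multipliers give
$$d_0=d_0^*,\qquad |d_i-d_i^*|\le\delta\quad(1\le i\le k-2).$$
Since $M$ is odd and $d_0^*\in\gamma\mathbb Z$, all members of this class are divisible by $2^g$. Hence $B\in2^{-p}\mathbb Z$. On this class, $Y=D_{k-2}/u$ runs through a full residue class $Y^*$ modulo $K$.

**The factor $F_{k-2}$.** Since $K|I_{k-2}|\to\infty$, there is a positive integer $m$ with $[m/K,(m+1)/K]\subset I_{k-2}$. It has order $z$. Let $\tau=\lfloor1.7ha\rfloor\le b_{k-2}$. A *candidate* for $\phi_{k-2}$ is a number
$$\phi=\frac mK+\kappa\in2^{-\tau}\mathbb Z,\qquad \frac{\delta}{2K}\le\kappa\le\frac\delta K.\tag{6}$$
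There are at least $J=\lfloor2^\tau\delta/(2K)\rfloor$ consecutive candidates, and $J$ has positive order $0.7h-z-1$.

Put $L=\lfloor\theta(\lambda\nu)^{2h}/u\rfloor$, which has order $2h-1$. Given a candidate, call an integer $r\in[1,L]$ *admissible* if
$$Y=(1-\phi)/u-r\equiv Y^*\pmod K.\tag{7}$$
Each admissible $r$ determines a number $B$ in the class above.

**Lemma 3.4.** *This $B$ is a valid divisor. On input $B$, Algorithm 1 selects exactly $R,F_0,\dots,F_{k-3}$ and $F_{k-2}=1+\phi$. Moreover, part 3 of Proposition 3.1 holds.*

*Proof.* Run the denominator recurrence with the chosen multipliers imposed, and put $f_i=\epsilon_i-\phi_i$. The algebraic identity (1) still applies. We claim that
$$0<f_i\le3\theta\phi_i^2\qquad(0\le i\le k-2).$$
For $i=k-2$ this follows from $f_{k-2}=ru\le Lu\le\theta\phi^2$. If it holds for $i+1$, then $\phi_{i+1}\in I_{i+1}$ gives
$$f_iF_i=\epsilon_{i+1}-\phi_i^2-ud_{i+1}\in[\theta\phi_i^2-u,\ 2\theta\phi_i^2+3\theta\phi_{i+1}^2]\subset(0,3\theta\phi_i^2].$$
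The claim follows by downward induction.

Thus $f_i$ is a positive multiple of $u$, and $f_i\le\nu^{2^{i+1}}\le2^{-b_i}$. Since $\phi_i\in2^{-b_i}\mathbb Z$, we get $\phi_i=\lfloor\epsilon_i-u\rfloor_{b_i}$. Also $1-BR=\epsilon_0-ud_0\sim\lambda\nu$, so $B$ lies in the interval served by $R$. The imposed run is therefore the actual run.

Part 3 holds for $i\le k-2$ by the claim. For $i=k-1$, equation (1) gives $x\sim\phi^2$, and $\phi_{k-1}=x-u\sim x$. ∎

### 3.4 Denominator Error

Only $d_{k-1}$ remains to be set. After moving them by $O(\delta)$, we may assume that $d_{k-1}^*,n_{k-1}^*,n_k^*\in[4\delta,1-4\delta]$. By (6) and (7),
$$d_{k-1}=\{Y\phi\}=\{\Phi-r\kappa\},\qquad \Phi=\frac{mY^*}K+\frac{\kappa(1-\phi)}u.$$
Let $\rho=L\delta/(2K)$. It has order $h-2-z$, so $\rho/\delta\to\infty$. As $r$ runs through its admissible values, $\Phi-r\kappa$ decreases in steps of $K\kappa\le\delta$. It starts at or above $\Phi-\delta$ and ends below $\Phi-\rho+\delta$. Suppose that
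$$[\Phi-\rho/2,\ \Phi-\rho/4]\ \text{ meets }\ d_{k-1}^*+\mathbb Z.\tag{8}$$
Then three consecutive admissible values of $r$ give $d_{k-1}\in[d_{k-1}^*-3\delta,\,d_{k-1}^*)$.

For $k\ge4$ we have $\rho\to\infty$, so (8) holds for every candidate.

For $k=3$ we must choose the entry and the candidate. Here $w=7a$ and $2\tau\le w$, so $\phi(1-\phi)/u$ is an integer. Substituting $\kappa=\phi-m/K$ shows that, modulo one, $\Phi$ advances by $m2^{w-\tau}/K$ from each candidate to the next. Apply Lemma 3.3 with $H=12/\rho$. Some candidate satisfies (8) unless
$$K\mid qm2^{w-\tau}-v\quad\text{for some integers }1\le q\le12/\rho,\ \ |v|<K/J.\tag{9}$$

We count the entries for which (9) can hold. In (9),
$$qm\le2^{2za+o(w)},\qquad |v|\le2^{(1.6+2z)a+o(w)}.$$
Since $w-\tau=3.6a+O(1)$, the integer $qm2^{w-\tau}-v$ lies strictly between $0$ and $2^w$. It is divisible by the integer $2^{\tau_0}F_0\ge2^a$, which does not depend on the entry. For each value of $qm$, this leaves at most $2^{(0.6+2z)a+o(w)}$ values of $v$. Over all entries, therefore, at most $2^{(0.6+4z)a+o(w)}$ integers occur in (9).

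The divisor bound says that $N$ has $N^{o(1)}$ divisors [13, Theorem 315]. Since $M$ must divide one of these integers, (9) holds for at most $2^{0.68a+o(w)}$ entries. By (H3) there are at least $2^{0.7a}$ active entries, so we can choose one for which (9) fails.

For every $k\ge3$ we now have three divisors with the required denominator errors. They share $R,F_0,\dots,F_{k-2}$. From one to the next, $YF_{k-2}$ decreases by $K+m+K\kappa$, while its fractional part decreases by $K\kappa$. Their values $\psi_1,\psi_2,\psi_3$ of $\phi_{k-1}$ therefore satisfy
$$\psi_2-\psi_1=\psi_3-\psi_2=(K+m)u.\tag{10}$$

### 3.5 Numerator Error

Take one of these divisors, and write $\psi=\phi_{k-1}$ and $F=F_{k-2}$. By Lemma 3.2, a class of integers $A/u$ modulo $2^T$ gives
$$n_0=n_0^*,\qquad |n_i-n_i^*|\le\delta\quad(1\le i\le k-2).$$
Its members are divisible by $2^{g+1}$. Restrict to $A\in[2B-\delta,2B)$. Because $R$ is active and $1-BR\sim\lambda\nu$, we have $B\ge1+\delta$. Hence $A/2$ is a valid dividend below $B$, and $Q=2-O(\delta)$.

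For these dividends, $W=N_{k-2}/u$ takes consecutive values in a class $W^*$ modulo $K$. These values span at least $(\delta/(2^Tu)-2)K\ge\delta/(3u)$. By (6),
$$n_{k-1}=\{\xi+W\kappa\},\qquad \xi=mW^*/K.$$
For an integer $\ell$, let $W_\ell$ be the least member of the class with $\xi+W_\ell\kappa\ge\ell+n_{k-1}^*$. It gives $n_{k-1}\in[n_{k-1}^*,n_{k-1}^*+\delta)$, and
$$W_\ell=(\ell+n_{k-1}^*-\xi)/\kappa+O(K).$$
At least $J'=\lfloor\delta\kappa/(4u)\rfloor$ consecutive values of $\ell$ are available. For each of them,
$$n_k=\{(W_\ell F-n_{k-1})\psi\}=\{\xi'+\ell\alpha+O(K\psi)\},\qquad \alpha=F\psi/\kappa,$$
where $\xi'$ does not depend on $\ell$. The orders of these quantities are as follows.

| Quantity | $\kappa$ | $\psi$ | $K\psi$ | $\alpha$ | $J'$ |
|---|---|---|---|---|---|
| Order | $-h-z-1$ | $-2h$ | $z-h$ | $1+z-h$ | $3h-3-z$ |

In particular $K\psi=o(\delta)$. It suffices to bring $\xi'+\ell\alpha$ within $\delta$ of $n_k^*$ modulo one.

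For $k\ge4$ this is possible because $\alpha<\delta$ and $J'\alpha\to\infty$.

For $k=3$, we claim that Lemma 3.3 applies, with $H=3/\delta$ and $J'$ points, to at least one of the three divisors. Otherwise, for $i=1,2,3$, there are integers $q_i,c_i$ with
$$1\le q_i\le3/\delta,\qquad |q_i\alpha_i-c_i|<1/J'.$$
The orders above give $1\le c_i\le2^{za+o(w)}$ and
$$\left|\frac1{\alpha_i}-\frac{q_i}{c_i}\right|<\frac1{J'\alpha_i}=2^{-2a+o(w)}.\tag{11}$$
By (10), the second difference
$$\frac1{\alpha_1}-\frac2{\alpha_2}+\frac1{\alpha_3}=\frac{2\kappa(K+m)^2u^2}{F\psi_1\psi_2\psi_3}$$
has order $z-1$. The same combination of the fractions $q_i/c_i$ is either zero or at least $1/(c_1c_2c_3)\ge2^{-3za-o(w)}$ in absolute value. Since $-2<z-1<-3z$, both alternatives contradict (11).

This proves the claim and completes the proof of Proposition 3.1. ∎

## 4 Error Bound

### 4.1 Upper Bound

This subsection needs only the standing assumptions and holds at every precision.

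**Theorem 4.1.** *For all operands,*
$$E<2(k-1)+2(\mu_k\nu-\gamma)+8k\nu^2.\tag{12}$$
*Moreover, operands with $E\ge2(k-1)$ must satisfy*
$$(k-1)(1-2\sigma)\frac ux+\frac{2x^2}u<2\sigma,\qquad\text{where }\sigma=y-\gamma+3ky^2.\tag{13}$$

*Proof.* Write $y=\lambda\nu$, so that $x^2/u=\lambda^{2^k}\nu$. If $\lambda\le1.1$, then
$$\sigma-x^2/u\le\mu_k\nu-\gamma+4k\nu^2.$$
If $\lambda>1.1$, then $x^2/u>1.33y>y+3ky^2$, and the same inequality holds. Adding $k-1$ to its right side gives a positive number. Thus (4) and $Q<2$ imply (12).

Now suppose $E\ge2(k-1)$, and put $s=2-Q>0$. Inequality (4) gives $(k-1)s\le Q(\sigma-x^2/u)$, and hence
$$(k-1)s<2(\sigma-x^2/u).\tag{14}$$
We show that the last truncation prevents $s$ from being very small.

First, $\phi_{k-1}>0$. Otherwise $N_k=N_{k-1}$, and (3) gives $E\le Q(S-x/u)$. If $x\ge2u$, then $S-x/u\le k-2+\sigma$. If $x=u$, the first form of (1) forces $d_{k-1}=0$, because $f_{k-2}\ge u$ and $\epsilon_{k-2}\phi_{k-2}\ge0$. So again $S-x/u\le k-2+\sigma$. Both cases contradict $E\ge2(k-1)$.

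Second, $Q\le2-2^gu\le2-2ku$, and so
$$N_{k-1}\le Q(1-x+Su)\le(2-2ku)(1+ku)<2.$$
It follows that $N_k<N_{k-1}+2\phi_{k-1}$. Both sides are multiples of $u$, and $\phi_{k-1}\le x-u$. Therefore $N_k\le N_{k-1}+2x-3u$, and (3) yields
$$E\le QS-3+sx/u\le2(k+\sigma)-3+sx/u.$$
Thus $s\ge(1-2\sigma)u/x$. Substitution in (14) proves (13). ∎

**Corollary 4.1.** *We have $E<2(k-1)$ for all operands in each of the following cases:*

- *(a) $k=2$;*
- *(b) $\gamma\ge\mu_k\nu+4k\nu^2$;*
- *(c) $\gamma\ge y+3ky^2$ for every divisor;*
- *(d) $xy\le\frac38(k-1)u$ for every divisor.*

*Proof.* Case (b) follows from (12). In the other cases we show that (13) fails. In (c) this is because $\sigma\le0$.

For (a) and (d), recall that $2\sigma\le2.375y$ and $1-2\sigma>0.92$. If $k=2$, then $x=y^2$. By the arithmetic–geometric mean inequality, the left side of (13) is at least $2y\sqrt{2(1-2\sigma)}>2.7y$. In (d), its first term alone exceeds $0.92\cdot\frac83y>2.4y$. ∎

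### 4.2 Sharpness

**Theorem 4.2.** *Fix $k\ge3$ and $g$, and assume (H1)–(H3). As $w\to\infty$,*
$$\max_{A,B}E=2(k-1)+2(\mu_k\nu-\gamma)+o(\nu).\tag{15}$$
*Put*
$$t^*=\frac{w}{2^k-1}+g+\log_2\frac1{\mu_k}.$$
*For each fixed $\eta>0$ and all large $w$, the maximum is below $2(k-1)$ if $t\le t^*-\eta$, and above $2(k-1)$ if $t\ge t^*+\eta$.*

*Proof.* The upper bound is (12). For the lower bound, apply Proposition 3.1 with $\lambda=2^{-k/(2^k-1)}$. Take $d_0^*=1-\gamma$, all other $d_i^*=1$, and all $n_i^*=0$. The resulting operands satisfy
$$F_0\cdots F_{k-1}=1+\lambda\nu+o(\nu),\qquad F_i\cdots F_{k-1}=1+O(\nu^2)\quad(i\ge1),$$
and $x^2/u=\lambda^{2^k}\nu+o(\nu)$. Since $f_{k-1}=u$ and $\delta=o(\nu)$, equation (2) becomes
$$E=2\left[(1-\gamma)(1+\lambda\nu)+(k-1)-1-\lambda^{2^k}\nu\right]+o(\nu).$$
By (H2), $\gamma\to0$. As $\lambda-\lambda^{2^k}=\mu_k$, this proves (15). The threshold follows from $\gamma=\mu_k\nu\,2^{t^*-t}$. ∎

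**Corollary 4.2.** *Under the same hypotheses, for large $w$, no constant bias makes the divider meet the tolerance unless $2^g\ge3k+1$. In particular, at least three extra bits are necessary.*

*Proof.* The operands just constructed give $E=2(k-1)+o(1)$. Apply Proposition 3.1 again, with all $d_i^*=0$, $n_0^*=1-2\gamma$ and all other $n_i^*=1$. By (2), $E=-(k+3)+o(1)$. These two errors differ by $3k+1+o(1)$, while the tolerance interval has the fixed length $2^g$. For $k\ge3$ this forces $g\ge4$. ∎

Neither construction uses the standing assumption $2^g\ge2k$, so the corollary excludes smaller $g$ as well.

## 5 Implementation

Both dividers of [7] have $p=63$, $w=67$ and $g=4$ in extended precision. They may keep one bit fewer in $N_0$, so that $0\le n_0<2$. Section 4.1 is unaffected, because it uses no upper bound on $n_0$. For the negative side, (2) gives
$$E\ge-\sum_{i=0}^{k-1}n_iF_i\cdots F_{k-1}-n_k-2(x^2+f_{k-1})/u.\tag{16}$$
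The table accuracies below are those reported in [7].

### 5.1 Three-Stage Divider

Here $|\epsilon_0|\le2^{-13.662}$, $b_0=30$ and $b_1=57$. Equation (1) gives $x<2^{-54}$, so
$$xy<2^{-67.5}<\tfrac34u.$$
By Corollary 4.1(d), $E<4$ for all operands. The first-order value is thus a strict bound for this design, whatever the length of its seed.

A short seed gives the same conclusion without an oversized table. For $w=67$ and $k=3$ we have $\mu_3\nu+12\nu^2<2^{-10}$. By Corollary 4.1(b), every table with $t\le14$ that meets the standing assumptions also gives $E<4$.

### 5.2 Two-Stage Divider

The design in [7] uses the bias $\beta=5$. Section 6.2 of that paper predicts a failure at the critical bias $\beta=6$. By Corollary 4.1(a), however, $E+6<8$ for all operands. One more unit of the tolerance is therefore available on the negative side.

From $|\epsilon_0|\le2^{-16.5766}$ and (1), we get $x<1.15\cdot2^{-33}$ for $b_0=35$, and $x<1.4\cdot2^{-33}$ for $b_0=34$. The corresponding values of $2x^2/u$ are below $5.29$ and $7.84$. The numerator terms in (16) total less than $4.01$. This gives Table 1.

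**Table 1.** Proved error ranges with bias $6$. The tolerance is $(-8,8)$.

| $b_0$ | $b_1$ | Interval containing $E+6$ |
|---|---|---|
| 35 | 67 | $(-5.30,\ 8)$ |
| 34 | 67 | $(-7.85,\ 8)$ |
| 35 | 66 | $(-7.30,\ 8)$ |

The second row has the widths that [7] uses as a failing example with bias $5$. With bias $6$ it meets the tolerance, so $F_0$ can lose one bit. The third row shows that the bit may instead be taken from $F_1$.

## 6 Discussion

### 6.1 Criticality Problem

The amplification noticed in [7] is real: the factor $F_0$ can add about $2\epsilon_0$ to $E$. Three effects oppose it.

- The first denominator error stops short of one, which costs about $2\gamma$.
- A large $\epsilon_0$ leaves a convergent error, which costs about $2x^2/u$.
- Making the last truncation small keeps $Q$ away from $2$, which costs about $(k-1)u/x$.

For $k=2$, the last two costs together always exceed the gain. For $k\ge3$, Theorem 4.2 shows that the gain can prevail.

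Ordinary tables show both sides of the threshold. Let $e=\lceil w/2^k\rceil+1$, and split $[1,2)$ into $2^e$ equal cells. In each cell, store an odd multiple of $2^{-t}$ nearest to the reciprocal of the midpoint. Take $t\ge e+5$ within (H2), $b_i=2^{i+1}e+3$ for $i\le k-2$, and $b_{k-1}=w$.

Then $1/R$ is within $2^{-e-3}$ of the midpoint, and $\nu=o(2^{-e})$. For large $w$, all $2^e$ entries are distinct and active, and (H1)–(H3) hold. Induction in (1) gives $|\epsilon_i|\le\frac23\,2^{-2^ie}$ for $i\le k-1$. By (16), $E>-(k+3)-0.01$.

Take $k=3$ or $4$, $g=4$, and the critical bias. For large $w$, this divider meets the tolerance when $t\le t^*-\eta$ and violates it when $t\ge t^*+\eta$. Storing the same reciprocals to more bits can therefore break a valid design.

### 6.2 Verification and Scope

Random tests are poorly suited to critical designs, as [7] observes, because every error must be nearly extreme at once. For $k\ge4$, Sections 3.3–3.5 produce such operands from an active entry by roundings and linear congruences. No result of this paper relies on simulation.

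Theorem 4.1, Corollary 4.1 and Section 5 hold at the stated precisions. Theorem 4.2 and Corollary 4.2 are asymptotic, and we give no explicit $w$ from which they apply. They do not cover full-width early factors, strongly oversized tables, or seeds longer than (H2) allows. For those designs we prove only the upper bounds. Finally, necessity refers to the tolerance of [6], [7] and to Algorithm 1. A different rounding method or datapath may need fewer bits.

## 7 Conclusion

Whether a critical Goldschmidt divider fails depends on which truncation errors its operands can produce together. Under the standing assumptions, two iterations never reach the first-order bound, and neither design of [7] does. For three or more iterations, under (H1)–(H3), the largest error is $2(k-1)+2(\mu_k\nu-\gamma)+o(\nu)$ units as the precision grows. This formula locates the seed length at which the first-order bound stops being valid. The same construction proves that these dividers cannot meet the tolerance with fewer than three extra bits.
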